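# Sign-Rank Lower Bounds and Monoculture Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatami, Hatami, Pires, Tao and Zhao (2022) showed that the three classical methods for lower bounding sign-rank fail on matrices with large monochromatic rectangles. They asked for an explicit family of such matrices with unbounded sign-rank. We construct one: $n\times n$ matrices of VC dimension at most two, rectangle density at least $1/1152$, and sign-rank greater than $\frac1{16}\log_2 n$. The proof is a replicability argument, stated in terms of the conjunctive error and the monomatrix of Cohen, Kleinberg and Reingold (2026). A shared low-dimensional representation lets two learners with disjoint data make almost identical mistakes, and on our matrices no two learners can do so. The argument also excludes every semialgebraic, and even every o-minimal, representation of bounded complexity. It applies as well to a second family with logarithmic-length adjacency labels, where counting submatrices gives no superconstant bound.

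## 1 Introduction

Predictors are often built by fitting a linear classifier on top of a common feature map. The least number of features that can express a given hypothesis class in this way is its *sign-rank*. The same parameter governs unbounded-error communication (Paturi and Simon, 1986).

Proving that a particular class needs many features is difficult. The classical methods use VC dimension, average margin, or the absence of large monochromatic rectangles. Hatami et al. (2022) proved that whenever the last method gives only a constant, so do the other two. They showed by counting that some matrices have both large rectangles and large sign-rank, and they asked for an explicit example.

We phrase our answer in the language of *algorithmic monoculture*. Cohen, Kleinberg and Reingold (2026) measure monoculture by the *conjunctive error*, the probability that several runs of a learner fail together. They record the runs in a *monomatrix*, which separates two sources of randomness and in which replicability appears as nearly constant rows. They also observe that a shared backbone can correlate runs trained on separate data.

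We show that a similar correlation is something every low-dimensional representation must make possible. Two agents receive disjoint halves of a sample and must each choose between two equally plausible labelings. Given a common low-dimensional representation, they can coordinate so that they are almost always right together or wrong together. A class on which *every* learner is monoculture robust therefore has no such representation.

### Contributions

**1. Problem formulation.** Section 2 defines a guessing task in which each run fails with probability exactly $1/2$. A learner controls only the correlation between failures.

**2. Classes that force monoculture robustness.** Section 3 gives two explicit families with large monochromatic rectangles on which every learner has conjunctive error at most $3/8$.

**3. Replicability from a shared representation.** Section 4 shows that sign-rank $d$ permits conjunctive error at least $1/2-(d-1)/L$, where $L$ is the number of times the sample can be halved. Comparing the two bounds answers the question of Hatami et al.

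**4. Beyond halfspaces and counting.** The argument extends to every o-minimal classifier, including any fixed ReLU or sigmoid architecture on top of arbitrary features. One of our families has only $2^{O(m\log m)}$ submatrices of order $m$, the same order of growth as halfspaces in fixed dimension.

The proofs concerning VC dimension, rectangles and labels are in Appendix A.

### 1.1 Related Work

Counting bounds for sign-rank go back to Alon, Frankl and Rödl (1985). The margin method is due to Forster (2002), and the rectangle method to Alon et al. (2005). Projective planes have VC dimension two and polynomial sign-rank (Alon, Moran and Yehudayoff, 2016), but lack large rectangles.

The closest result is the nonexplicit polynomial separation of Hatami et al. (2022). Placing all their small candidate matrices along a block diagonal makes it formally constructive. This yields only a fractional power of $\log n$, and still rests on counting. Their proposed explicit candidate, the hypercube, has constant sign-rank (Göös et al., 2025). Topological lower bounds were developed by Hatami, Hosseini and Meng (2023), Chornomaz, Moran and Waknine (2025), and Frick, Hosseini and Vasileuski (2026); see Remark 4.6.

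Large rectangles exist for o-minimal relations and, more generally, for distal ones, including $p$-adic relations (Basu, 2010; Chernikov and Starchenko, 2018). We know of no earlier family with large rectangles, explicit or otherwise, that was shown to have no o-minimal representation.

Replicability is due to Impagliazzo et al. (2022), and its pointwise form to Hopkins, Impagliazzo and Ye (2025). From Cohen et al., who connect replicability to monoculture, we take the conjunctive error and the monomatrix terminology, rather than a particular theorem. Our tie-breakers are Tucker-type labelings, as in the cross-index of Simonyi, Tardif and Zsbán (2013). The parity argument in Section 3 is that of Clauser, Horne, Shimony and Holt (1969). The stabilization step in Lemma 4.4 resembles the irreducibility argument of Ghazi et al. (2021).

## 2 Model

We identify a finite class with a sign matrix $M$ whose rows are hypotheses and whose columns are inputs.

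**Definition 2.1 (Sign-rank and rectangle density).** The *sign-rank* of $M$ is the least $d$ for which there are $\theta_h,v_x\in\mathbb R^d$ with $M(h,x)\langle\theta_h,v_x\rangle>0$ for all $h,x$. The *rectangle density* is
$$\operatorname{rect}(M)=\min_{\mu,\nu}\ \max_{A\times B\text{ monochromatic}}\mu(A)\nu(B),$$
where $\mu$ and $\nu$ range over distributions on the rows and columns.

**Definition 2.2 (Representation).** For $E\subseteq\mathbb R^d\times\mathbb R^{d'}$, let $E_\theta(v)=1$ if $(v,\theta)\in E$, and $E_\theta(v)=-1$ otherwise. We call $M$ *$E$-representable* if $M(h,x)=E_{\theta_h}(v_x)$ for some choice of features $v_x$ and parameters $\theta_h$.

Throughout, *definable* refers to an arbitrary fixed o-minimal structure on $\mathbb R$, such as the semialgebraic sets. We use two standard facts (van den Dries, 1998). Definable sets are closed under first-order operations. In a definable family of subsets of $\mathbb R$, every member is a union of a uniformly bounded number of points and intervals.

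**Definition 2.3 (Signed geometry).** A *signed geometry* consists of a finite set of points, a family of subsets called *lines*, and a function $\chi_\ell:\ell\to\{\pm1\}$ for each line. We require *coherence*: $\chi_\ell\chi_{\ell'}$ is constant on $\ell\cap\ell'$.

Its *cover* has rows $(\ell,c)$ and columns $(p,s)$, where $p$ is a point and $c,s\in\{\pm1\}$. The entries are
$$M\big((\ell,c),(p,s)\big)=\begin{cases}cs\,\chi_\ell(p)&p\in\ell,\\-1&p\notin\ell.\end{cases}$$

**Blind learners.** Let $S$ be a nonempty subset of a line. By coherence, the pair of labelings $\pm\chi_\ell|_S$ is the same for every line $\ell\supseteq S$. A *blind learner* $\mathcal A$ sees only $S$ and returns one of these two labelings. It *errs* on the target $(\ell,c)$ if $\mathcal A(S)\ne c\chi_\ell|_S$. We consider deterministic learners. Our upper bound on conjunctive error extends to shared random seeds by averaging.

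**Sample partitioning.** Each line will have $2^L$ points and a fixed recursive halving into blocks $S_w(\ell)$, indexed by binary strings of length at most $L$. Thus $S_\emptyset(\ell)=\ell$ and $S_w=S_{w0}\sqcup S_{w1}$.

Draw a uniform target $(\ell,c)$, a uniform $j\in\{0,\dots,L-1\}$, and a uniform $w\in\{0,1\}^j$. Run $\mathcal A$ once on $S_{w0}(\ell)$ and once on $S_{w1}(\ell)$. The *conjunctive error* $\gamma(\mathcal A)$ is the probability that both runs err. Let $\rho(\mathcal A)$ be the probability that exactly one errs.

**Observation 2.4.** Every blind learner satisfies $\gamma(\mathcal A)=(1-\rho(\mathcal A))/2$.

Indeed, negating $c$ exchanges the events that both runs err and that neither does. Independent failures would give $\gamma=1/4$, and identical failures would give $\gamma=1/2$.

**Goal.** We will bound $\gamma$ from both sides to prove the following.

**Theorem 2.5.** *There are sign matrices $P_L$ and $B_L$, for $L\ge1$, whose entries are computable in time polynomial in the length of their indices, with these properties.*

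1. *Both have VC dimension at most $2$ and rectangle density at least $1/1152$.*
2. *Both have sign-rank at least $1+L/8$. The matrix $P_L$ is $n\times n$ with $n=2\cdot4^L$, so its sign-rank exceeds $\frac1{16}\log_2n$.*
3. *For every definable $E$, only finitely many of these matrices are $E$-representable.*
4. *The rows and columns of every $m\times m$ submatrix of $B_L$, with $m\ge2$, have $O(\log m)$-bit labels from which one fixed decoder recovers each entry. The constant does not depend on $L$.*

## 3 Two Monoculture Robust Classes

This section addresses the following question.

> **Can a class with large monochromatic rectangles prevent every learner from coordinating its mistakes?**

**Theorem 3.1.** *In both geometries below, every blind learner has $\rho(\mathcal A)\ge1/4$, and hence $\gamma(\mathcal A)\le3/8$.*

In both constructions, each half of a block reveals a bit that the other half does not. The relative sign of the halves is determined by the product of these two bits.

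**The twisted plane.** Identify $R=\mathbb Z/2^L\mathbb Z$ with $\{0,\dots,2^L-1\}$. The points are the elements of $R^2$. The lines are the graphs of the functions $\ell(u)=au+b$ with $a,b\in R$.

Write $u=\sum_j u_j2^j$ in binary, and put $u_{<j}=u\bmod 2^j$. Let $\operatorname{top}(z)$ be the coefficient of $2^{L-1}$ in $z$. The sign of $\ell$ at the point $(u,\ell(u))$ is
$$\chi_\ell(u)=(-1)^{\sum_{j=0}^{L-1}u_j\,\operatorname{top}(\ell(u_{<j}))\,\operatorname{top}(\ell(u_{<j}+2^j))}.$$

For $0\le w<2^j$, call $I_{j,w}=\{u:u_{<j}=w\}$ a *ball*. The blocks of $\ell$ are its graphs over balls. The halves of $I_{j,w}$ are $I_{j+1,w}$ and $I_{j+1,w+2^j}$. We need three facts.

- **(P1)** For $u\in I_{j,w}$, the product $\chi_\ell(u)\chi_\ell(w)$ depends only on $u$ and the restriction of $\ell$ to $I_{j,w}$. The terms of index below $j$ cancel, and the remaining terms evaluate $\ell$ inside this ball.
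- **(P2)** For $j<L$, the definition gives $\chi_\ell(w)\chi_\ell(w+2^j)=(-1)^{\operatorname{top}(\ell(w))\operatorname{top}(\ell(w+2^j))}$.
- **(P3)** Two lines that agree at $u\ne u'$ agree on the smallest ball containing both. To see this, write $u-u'$ as $2^j$ times an odd number. The difference of the slopes is annihilated by $2^j$, so the lines agree on $u+2^jR$.

By (P3) and (P1), two lines through the same two points give those points the same relative sign. This is coherence. Let $P_L$ be the cover.

**The twisted butterfly.** Let $N=2^L-1$. Each pair $x,y\in\{0,1\}^N$ defines a line with points and signs
$$p_i=(i;\,y_1,\dots,y_i,x_{i+1},\dots,x_N),\qquad \chi(p_i)=(-1)^{\sum_{j\le i}x_jy_j},\qquad 0\le i\le N.$$
The blocks come from repeatedly halving the interval of levels $\{0,\dots,N\}$.

Suppose two lines share their points at levels $i<i'$. They then agree on $y_1,\dots,y_{i'}$ and on $x_{i+1},\dots,x_N$. Hence they share every intermediate point and every term $x_jy_j$ with $i<j\le i'$. This proves coherence. Let $B_L$ be the cover.

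*Proof of Theorem 3.1.* Fix the position of the block being split. From a uniform line $\ell$ we construct four lines $\ell_{\alpha\beta}$, for $\alpha,\beta\in\{0,1\}$, each uniformly distributed. The first half of the block of $\ell_{\alpha\beta}$ will be a set $S_\alpha$ that does not depend on $\beta$. The second half will be a set $S'_\beta$ that does not depend on $\alpha$. We will also have points $q_\alpha\in S_\alpha$ and $q'_\beta\in S'_\beta$ with
$$\prod_{\alpha,\beta}\chi_{\ell_{\alpha\beta}}(q_\alpha)\,\chi_{\ell_{\alpha\beta}}(q'_\beta)=-1.\tag{1}$$

In the plane, suppose the block lies over $I_{j,w}$. Set
$$\phi_1(u)=2^{L-1-j}(u-w),\qquad \phi_0=\phi_1+2^{L-1},\qquad \ell_{\alpha\beta}=\ell+\alpha\phi_0+\beta\phi_1.$$
The pair $(\phi_0,\phi_1)$ equals $(2^{L-1},0)$ on the first half and $(0,2^{L-1})$ on the second. Take $q_\alpha$ above $w$ and $q'_\beta$ above $w+2^j$. Adding $2^{L-1}$ flips the top bit, so the two top bits in (P2) run through all four pairs. Exactly one pair has product $1$, which gives (1).

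In the butterfly, suppose the split falls between levels $j-1$ and $j$. Replace $x_j$ by $x_j\oplus\alpha$ and $y_j$ by $y_j\oplus\beta$. Points below level $j$ do not involve $y_j$, and the other points do not involve $x_j$. Take the points at levels $j-1$ and $j$. Their relative sign is $(-1)^{(x_j\oplus\alpha)(y_j\oplus\beta)}$, which again gives (1).

For either value of $c$, exactly one run errs on $(\ell_{\alpha\beta},c)$ if and only if
$$\mathcal A(S_\alpha)(q_\alpha)\cdot\mathcal A(S'_\beta)(q'_\beta)\cdot\chi_{\ell_{\alpha\beta}}(q_\alpha)\,\chi_{\ell_{\alpha\beta}}(q'_\beta)=-1.$$
Multiply the four left-hand sides. Each output of $\mathcal A$ appears twice, so the product is $-1$ by (1). Thus exactly one run errs for at least one of the four lines. Since each line is uniform, this event has probability at least $1/4$. Averaging over block positions completes the proof. ∎

## 4 Sign-Rank Lower Bounds via Replicability

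A *sample* of $M$ is a nonempty partial function on the columns that agrees with a row or with the negation of a row. We write $U\subseteq U'$ if $U'$ extends $U$.

**Definition 4.1 (Tie-breaker).** A *tie-breaker of depth $K$* gives every sample a rank $r(U)\in\{0,\dots,K\}$ and a vote $\sigma(U)\in\{\pm1\}$, subject to two conditions.

- Negation preserves the rank and reverses the vote.
- If $U\subseteq U'$, then $r(U)\le r(U')$. If these ranks are equal, then $\sigma(U)=\sigma(U')$.

### 4.1 The Monomatrix Argument

The proof has three steps.

1. **Breaking ties.** A representation supplies a tie-breaker whose depth does not depend on the size of the class.
2. **Stabilizing rows.** A shallow tie-breaker makes most rows of the monomatrix constant.
3. **Comparing errors.** Constant rows force a conjunctive error that Theorem 3.1 forbids.

**Definition 4.2 (Monomatrix).** The *monomatrix* of a blind learner has a row for each outcome $(\ell,c,w)$ of the randomness common to the two runs, weighted by its probability. It has a column for each half of the block. An entry records whether the learner errs on that half.

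The common randomness plays the role that the seed plays for Cohen et al. The weight of the nonconstant rows is $\rho(\mathcal A)$, our analogue of the replicability parameter.

**Lemma 4.3.** *A matrix of sign-rank $d$ has a tie-breaker of depth $d-1$.*

*Proof.* Let $C(U)$ be the convex hull of the vectors $U(x)v_x$, over the domain of $U$. It lies in an open halfspace bounded by a hyperplane through the origin, so $0\notin C(U)$.

Let $r(U)\le d-1$ be the largest number of leading zero coordinates of a vector in $C(U)$. All vectors attaining this maximum have the same sign in the next coordinate, since otherwise a convex combination would have more leading zeros. Let $\sigma(U)$ be that sign.

The two conditions follow because $C(-U)=-C(U)$, and because $U\subseteq U'$ implies $C(U)\subseteq C(U')$. ∎

For nonlinear classifiers, we replace convexity by a count of sign alternations.

**Lemma 4.4.** *For every definable $E$ there is a finite $K_E$ such that every $E$-representable matrix has a tie-breaker of depth $K_E$.*

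*Proof.* **Profiles.** To each nonempty definable partial function $F$ from $\mathbb R^d$ to $\{\pm1\}$ we assign a profile $\pi(F)\in\mathbb N^d$ and a sign $\tau(F)$. If $d=0$, the profile is empty and the sign is the single value of $F$.

For $d\ge1$, an *alternating sequence above* $v\in\mathbb R^{d-1}$ is a sequence $t_1<\dots<t_k$ along which $F(v,t_i)$ is defined and alternates. By o-minimality there is a largest length $k(F)$, taken over all $v$.

Above a given $v$, all sequences of length $k(F)$ start with the same sign. Otherwise the earlier starting point could be prepended to the other sequence. Let $\partial F(v)$ be this sign, and leave it undefined if there is no such sequence. Then $\partial F$ is nonempty and definable. Set
$$\pi(F)=(k(F),\pi(\partial F)),\qquad\tau(F)=\tau(\partial F).$$

Order profiles lexicographically. Induction on $d$ gives three properties.

- **(a)** Negation preserves $\pi$ and reverses $\tau$.
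- **(b)** If $F\subseteq G$, then $\pi(F)\le\pi(G)$, and equality implies $\tau(F)=\tau(G)$. Indeed, $k(F)\le k(G)$, and if these are equal then $\partial F\subseteq\partial G$.
- **(c)** A definable family has finitely many profiles. Indeed, $k(F)$ is uniformly bounded, and for each of its values the functions $\partial F$ form a definable family.

**Stabilization.** View partial functions as sets of input–value pairs. Let $\mathcal F_i$ consist of the nonempty intersections of $2^i$ functions of the form $\pm E_\theta$, with repetitions allowed. Then $\mathcal F_i\subseteq\mathcal F_{i+1}$. By (c), the set $\Pi_i$ of profiles in $\mathcal F_i$ is finite.

The strictly decreasing sequences $a_0>a_1>\cdots$ with $a_i\in\Pi_i$ form a finitely branching tree. It has no infinite branch, because the lexicographic order on $\mathbb N^d$ is a well-order. By König's lemma, there is a number $J$, depending only on $E$, for which no such sequence $a_0>\dots>a_J$ exists.

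Through the feature map, regard a sample $U$ as a partial function on $\mathbb R^d$. Define
$$\pi_i(U)=\min\{\pi(F):F\in\mathcal F_i,\ U\subseteq F\}.$$
This minimum exists and is nonincreasing in $i$. Hence there is a first $i<J$ with $\pi_i(U)=\pi_{i+1}(U)$.

For this $i$, let $F,G\in\mathcal F_i$ be two minimizers. Their intersection belongs to $\mathcal F_{i+1}$ and contains $U$, so its profile is at least $\pi_i(U)$. By (b), its profile equals $\pi_i(U)$, and $\tau(F)=\tau(F\cap G)=\tau(G)$. Let $\sigma(U)$ be this common sign.

**Ranks.** Put
$$r(U)=\sum_{i=0}^J\big|\{a\in\Pi_i:a<\pi_i(U)\}\big|,\qquad K_E=\sum_{i=0}^J|\Pi_i|.$$
The condition on negation follows from (a). If $U\subseteq U'$, then $\pi_i(U)\le\pi_i(U')$ for every $i$, so $r(U)\le r(U')$.

If the ranks are equal, then $\pi_i(U)=\pi_i(U')$ for all $i\le J$. The two samples therefore use the same index $i$, and a minimizer for $U'$ is also one for $U$. Their votes agree. ∎

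The next lemma converts either kind of tie-breaker into monoculture.

**Lemma 4.5.** *If $P_L$ or $B_L$ has a tie-breaker of depth $K$, then its geometry has a blind learner with*
$$\rho(\mathcal A)\le\frac{2K}{L},\qquad\text{and hence}\qquad\gamma(\mathcal A)\ge\frac12-\frac KL.$$

*Proof.* A candidate labeling $g$ of $S$ determines the sample $(p,s)\mapsto s\,g(p)$ on $S\times\{\pm1\}$. The two candidates give opposite samples. Let $\mathcal A$ return the candidate whose sample has vote $+1$.

Fix $\ell$, and let $U_w$ be the sample determined by $\chi_\ell$ on $S_w(\ell)$. Then
$$\mathcal A(S_w)=\sigma(U_w)\,\chi_\ell|_{S_w}.$$
So row $(\ell,c,w)$ of the monomatrix is nonconstant exactly when $\sigma(U_{w0})\ne\sigma(U_{w1})$.

Both halves have rank at most $r(U_w)$. If their votes differ, one of them disagrees with $\sigma(U_w)$ and has strictly smaller rank. Therefore
$$\frac12\,\mathbf 1\big[\sigma(U_{w0})\ne\sigma(U_{w1})\big]\le r(U_w)-\frac{r(U_{w0})+r(U_{w1})}{2}.$$
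Let $R_j$ be the average of $r(U_w)$ over all lines and all $w\in\{0,1\}^j$. Averaging the inequality and summing over $j$ gives
$$\frac L2\,\rho(\mathcal A)\le\sum_{j=0}^{L-1}(R_j-R_{j+1})=R_0-R_L\le K.$$
Observation 2.4 gives the bound on $\gamma$. ∎

*Proof of Theorem 2.5.* By Theorem 3.1 and Lemma 4.5, a tie-breaker of depth $K$ for $P_L$ or $B_L$ satisfies
$$\frac12-\frac KL\le\frac38,$$
so $K\ge L/8$. Lemma 4.3 now gives part 2. Lemma 4.4 shows that $E$-representability requires $L\le8K_E$, which gives part 3. Parts 1 and 4 are proved in Appendix A. ∎

**Remark 4.6.** The rows of $B_L$ are the maximal paths of an acyclic directed graph with at most one directed path between any two vertices. Adding all subpaths and the empty set gives a class of VC dimension two with as many concepts as shattered sets. Such classes are called *extremal*. Their spherical dimension and list replicability number are bounded in terms of VC dimension (Chornomaz et al., 2025; Blondal et al., 2025). These two parameters therefore also stay bounded on $B_L$.

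## 5 Discussion

The bound of Section 3 holds for every learner, while the learner of Section 4 is built from the representation. The lower bound thus measures how much coordination a common feature map can provide. The two runs need not receive independent or identically distributed samples: Lemma 4.5 uses only that the blocks are nested.

The butterfly shows that this obstruction differs from the classical ones. Its VC dimension is bounded, its rectangles are large, and by part 4 of Theorem 2.5 it has only $2^{O(m\log m)}$ submatrices of order $m$, over all $L$ together. Nevertheless, no fixed o-minimal classifier represents the family, whatever features it is given.

**Future Work.** Our explicit bound is logarithmic, whereas the nonexplicit separation is polynomial. We do not determine the true sign-rank of either family. Both contain arbitrarily large threshold patterns, so they also do not decide whether total sign matrices of constant margin have bounded sign-rank.

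## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.
- N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory A*, 2005.
- S. Basu. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 2010.
- A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Simplicial covering dimension of extremal concept classes. arXiv:2511.11819, 2025.
- A. Chernikov, S. Starchenko. Regularity lemma for distal structures. *J. Eur. Math. Soc.*, 2018.
- B. Chornomaz, S. Moran, T. Waknine. Spherical dimension. 2025.
- J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.
- L. Cohen, J. Kleinberg, O. Reingold. Monoculture robust learning. arXiv:2611.24881, 2026.
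- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- F. Frick, K. Hosseini, A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. Preprint, 2026.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.
- M. Göös, N. Harms, V. Imbach, D. Sokolov. Sign-rank of $k$-Hamming distance is constant. FOCS, 2025.
- H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. RANDOM, 2022.
- H. Hatami, K. Hosseini, X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. STOC, 2023.
- M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
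- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- R. Paturi, J. Simon. Probabilistic communication complexity. *J. Comput. Syst. Sci.*, 1986.
- G. Simonyi, C. Tardif, A. Zsbán. Colourful theorems and indices of homomorphism complexes. *Electron. J. Combin.*, 2013.
- D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

## A Omitted Proofs

### A.1 VC Dimension

In both geometries, any three distinct collinear points can be named $q_1,q_2,q_3$ so that every line through $q_1,q_2$ contains $q_3$. In the butterfly, let $q_3$ be the point at the middle level. In the plane, take the smallest ball containing the three first coordinates, choose $q_1,q_2$ in different halves, and apply (P3).

Suppose three columns are shattered. Some row $(\ell,c)$ is positive on all three, so their points are distinct and lie on $\ell$. Name them as above. If $(\ell',c')$ is positive on the first two columns, then $q_3\in\ell'$. The functions $c\chi_\ell$ and $c'\chi_{\ell'}$ agree at $q_1$, and by coherence they agree at $q_3$. Thus the pattern $(+,+,-)$ is missing, a contradiction. ∎

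### A.2 Rectangle Density

By continuity it suffices to treat rational distributions, which we view as multisets of rows and columns. We use two operations, each of which retains at least half of both multisets.

- **Fixing a comparison.** A relation $f(\text{row})\ge g(\text{column})$ can be made constant. Let $f^*,g^*$ be medians. If $f^*\ge g^*$, keep $f\ge f^*$ and $g\le g^*$. Otherwise keep $f\le f^*$ and $g\ge g^*$.
- **Fixing the signs.** A rectangle on which incidence is constant can be made monochromatic. If there are no incidences, it already is. Otherwise fix one of its lines $\ell_0$. By coherence, on its points $\chi_\ell=e_\ell\chi_{\ell_0}$ for signs $e_\ell$. The entries are $(ce_\ell)(s\chi_{\ell_0}(p))$, and we keep the more common value of each factor.

**The butterfly.** Incidence says that $y$ has a given prefix and $x$ has a given suffix. Read $y$ and the reversal of $x$ as integers. Each condition is then membership in an interval, so four comparisons determine incidence. Fixing them and then the signs gives $\operatorname{rect}(B_L)\ge2^{-10}$.

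**The plane.** Some positive constant follows from Chernikov and Starchenko (2018). We give a direct proof, using a $2$-adic analogue of Forster's normalization.

Lift a point $(u,z)$ to $p=(u,1,z)\in\mathbb Q_2^3$, and a line to the linear form $f(p)=au+b-z$. Incidence means $\operatorname{val}f(p)\ge L$, where $\operatorname{val}$ is the $2$-adic valuation.

From the multiset of points, repeatedly remove a basis of the span of the remaining points. At most three different spans occur. Hence some submultiset $Q$, containing at least a third of the points, is partitioned into bases of one subspace $W$ of dimension $k\le3$.

Fix coordinates on $W$. A *lattice* $\Lambda$ is the span of a basis of $W$ over the $2$-adic integers. Let $D(\Lambda)$ be the valuation of the determinant of that basis. Let $m_\Lambda(p)$ be the least integer $m$ with $2^mp\in\Lambda$. Every basis $p_1,\dots,p_k$ of $W$ satisfies
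$$\sum_i m_\Lambda(p_i)+\operatorname{val}\det(p_1,\dots,p_k)\ge D(\Lambda).$$
Summing over the bases that partition $Q$ shows that the integer
$$\Phi(\Lambda)=\sum_{p\in Q}m_\Lambda(p)-\frac{|Q|}{k}D(\Lambda)$$
is bounded below. Choose a minimizing lattice $\Lambda$, and put $\hat p=2^{m_\Lambda(p)}p$.

Let $\psi:\Lambda\to\mathbb Z/2\mathbb Z$ be a nonzero homomorphism. Replacing $\Lambda$ by $\ker\psi$ increases $D$ by one. It increases $m_\Lambda(p)$ by one when $\psi(\hat p)=1$, and leaves it unchanged otherwise. Minimality therefore gives
$$\big|\{p\in Q:\psi(\hat p)=1\}\big|\ge|Q|/k.\tag{2}$$

For a form $f$ that does not vanish on $W$, let $e(f)$ be its least valuation on $\Lambda$. Then $2^{-e(f)}f\bmod2$ is one of at most seven nonzero homomorphisms. Group the rows by this homomorphism, with an eighth group for forms vanishing on $W$. Keep the largest group.

If it is the vanishing group, all its lines are incident to all of $Q$. Otherwise let $\psi$ be its homomorphism, and keep the points counted in (2). On the resulting rectangle,
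$$\operatorname{val}f(p)=e(f)-m_\Lambda(p),$$
so incidence is a single comparison.

In either case we have retained at least $1/8$ of the rows and $1/9$ of the columns. Fixing the comparison and the signs gives
$$\operatorname{rect}(P_L)\ge\frac1{32}\cdot\frac1{36}=\frac1{1152}.\qquad∎$$

### A.3 Adjacency Labels

Fix $m$ rows and $m$ columns of $B_L$. In each of the four comparisons that determine incidence, replace the numbers by their ranks among the at most $2m$ values that occur. This encodes incidence with $O(\log m)$ bits per label.

For the signs we use heavy paths (Sleator and Tarjan, 1983). Build the prefix tree of the strings $y$ in the chosen rows. At each internal node, call one child with the most leaves *heavy*, and any other child *light*. A path from the root takes at most $\log_2m$ light steps. Build the corresponding tree for the reversed strings $x$.

Consider a point $p$ on one of the chosen lines. Its prefix of $y$ is reached after $\lambda$ light steps, and following heavy children from there leads to a string $y^*$. Its suffix of $x$ similarly gives $\lambda'$ and $x^*$. The line $\ell^*=(x^*,y^*)$ passes through $p$. Call it the *reference line* of $p$, and call $\lambda-\lambda'$ the *index* of $p$.

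Move along a chosen line $\ell$ in order of increasing level. Then $\lambda$ is nondecreasing and $\lambda'$ is nonincreasing. The string $y^*$ changes only when $\lambda$ does, and $x^*$ changes only when $\lambda'$ does. Points of $\ell$ with the same index therefore have the same reference line.

For each of the at most $2\log_2m+1$ indices that occur on $\ell$, the row $(\ell,c)$ stores the value of $c\chi_\ell\chi_{\ell^*}$ on $\ell\cap\ell^*$. This is a single sign, by coherence. The column $(p,s)$ stores its index and $s\chi_{\ell^*}(p)$. A column whose point lies on none of the chosen lines needs no sign information.

If $p\notin\ell$, the decoder returns $-1$. Otherwise it multiplies the column's sign by the row's sign at the column's index, obtaining $cs\chi_\ell(p)$. ∎
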